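# A Short Proof of the Excess Loss Bound for Active Learning in Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of dividing a budget of observations among finitely many distributions so that all their means are estimated equally well. Antos, Grover and Szepesvári proved that, for bounded observations, their algorithm GAFS-MAX comes within $\tilde O(n^{-3/2})$ of the loss of the best allocation based on the true variances. We give a short, self-contained proof of this theorem. Its main step examines a single decision of the algorithm, and the only probabilistic result it quotes is Doob's maximal inequality. The same proof removes the logarithmic factors and covers all distributions with finite moments of every order, including those with zero variance.

*Key words:* active learning, heteroscedastic noise, sequential allocation, forced sampling

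---

## 1. Introduction

Consider a laboratory that must determine the concentration of a pollutant at several sites and can afford a fixed number of tests. Readings fluctuate strongly at some sites and hardly at all at others. If the report is judged by its least accurate entry, the noisy sites deserve most of the tests. Which sites are noisy, however, becomes apparent only as the results come in.

Formally, there are $K$ options. The $t$-th observation of option $k$ is $X_{kt}$. All these variables are independent, and for each $k$ they are identically distributed, with unknown mean $\mu_k$ and variance $\sigma_k^2$. In each trial the learner selects an option on the basis of the past and receives its next observation. Let $T_{kn}$ count the selections of option $k$ in the first $n$ trials, and put

$$
\hat\mu_{kn}=\frac1{T_{kn}}\sum_{t=1}^{T_{kn}}X_{kt},\qquad
L_{kn}=\mathbb E\big[(\hat\mu_{kn}-\mu_k)^2\big],\qquad
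L_n=\max_{1\le k\le K}L_{kn}.
$$

If the counts are fixed in advance, then $L_{kn}=\sigma_k^2/T_{kn}$. Write

$$
\Sigma^2=\sum_{k=1}^K\sigma_k^2,\qquad \lambda_k=\frac{\sigma_k^2}{\Sigma^2},\qquad L_n^*=\frac{\Sigma^2}{n}.
$$

We assume $\Sigma^2>0$, since otherwise every loss is zero. Ignoring rounding, the best fixed allocation is $T_{kn}=n\lambda_k$, and its loss is $L_n^*$.

Antos, Grover and Szepesvári [1] introduced the algorithm GAFS-MAX and proved that its excess loss $L_n-L_n^*$ is $\tilde O(n^{-3/2})$, where the tilde hides logarithmic factors. The difficulty is a circular dependence: the counts are accurate only if the variance estimates are, and conversely. Their proof goes around this circle twice, improving the bounds each time. Simpler analyses were later obtained for other algorithms, based on upper confidence bounds (see Section 6).

In this paper we keep the algorithm and avoid the circle. We never follow the counts through time. We look only at the last trial in which an over-sampled option was selected.

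## 2. The Algorithm

The algorithm of [1] has one parameter, $\alpha>0$. Let

$$
\hat\sigma_{km}^2=\frac1{T_{km}}\sum_{t=1}^{T_{km}}X_{kt}^2-\hat\mu_{km}^2,
\qquad
\hat\lambda_{km}=\frac{\hat\sigma_{km}^2}{\sum_j\hat\sigma_{jm}^2},
$$

with $\hat\lambda_{km}=1/K$ if the last denominator vanishes.

> **Algorithm GAFS-MAX**
>
> Begin by observing every option once. Then, in trial $m+1$ for $m\ge K$:
>
> - *Forced trial.* If $\min_k T_{km}<\alpha\sqrt m+1$, select an option minimizing $T_{km}$.
> - *Greedy trial.* Otherwise, select an option maximizing $\hat\lambda_{km}/T_{km}$.

Ties are broken by any fixed rule.

We need just one property of the algorithm. Suppose that option $j$ is selected in trial $m+1$ and that $T_{jm}\ge\alpha\sqrt m+1$. This trial can be neither initial nor forced, so it is greedy. Hence, for every $k$,

$$
T_{km}\ge\alpha\sqrt m
\qquad\text{and}\qquad
\frac{\hat\sigma_{km}^2}{T_{km}}\le\frac{\hat\sigma_{jm}^2}{T_{jm}}. \tag{1}
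$$

(If all the sample variances vanish, the second inequality reads $0\le0$.)

## 3. Main Results

Throughout, $n\ge K$. Constants in $O(\cdot)$ may depend on $K$, on $\alpha$, on the distributions and on the order of the moment considered.

**Theorem 1.** *Let $\alpha>0$, and suppose that the observations have finite moments of all orders. Then the loss of GAFS-MAX satisfies*

$$
L_n=L_n^*+O(n^{-3/2}).
$$

Bounded and sub-Gaussian variables have finite moments of all orders. Theorem 1 therefore contains Theorem 1 of [1], together with the extensions to sub-Gaussian tails and to zero variances that are indicated there.

Here is an outline of the proof. We compare each estimated loss $\hat\sigma_{km}^2/T_{km}$ with the fixed level $L_n^*$. An option whose count is well above $n\lambda_k$ has its estimated loss below this level. An option whose count is well below $n\lambda_k$ has its estimated loss above the level, unless the count is very small, which forcing rules out. A greedy trial cannot prefer the first option to the second, so the two kinds cannot both be present at time $n$. Since the deviations $T_{kn}-n\lambda_k$ sum to zero, all of them must be small. A second-moment calculation then bounds the loss.

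## 4. Proof

Section 4.1 concerns the observations alone, Section 4.2 bounds the counts, and Section 4.3 bounds the loss.

### 4.1. Preliminaries and notation

The selections do not change if we shift each distribution, or multiply all observations by a common positive constant. We may therefore assume that

$$
\mu_k=0,\qquad \Sigma^2=1,\qquad\text{so that}\qquad \sigma_k^2=\lambda_k,\qquad L_n^*=1/n.
$$

Let $\bar X_k(t)$ and $v_k(t)$ be the sample mean and sample variance of $X_{k1},\dots,X_{kt}$. Thus $\hat\mu_{km}=\bar X_k(T_{km})$, $\hat\sigma_{km}^2=v_k(T_{km})$, and

$$
v_k(t)-\lambda_k=\frac1t\sum_{i=1}^t\big(X_{ki}^2-\lambda_k\big)-\bar X_k(t)^2. \tag{2}
$$

Let $\gamma$ be half of the smallest positive $\lambda_k$. For real $x>0$, with $t$ ranging over the integers, define

$$
\varepsilon(x)=\max_k\,\sup_{t\ge x}\,\max\big\{|\bar X_k(t)|,\ |v_k(t)-\lambda_k|\big\},
\qquad
\tau=\min\{t\ge1:\varepsilon(t)\le\gamma\}.
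$$

So $\varepsilon(x)$ is the largest error of any estimate based on at least $x$ observations, and $\tau$ observations suffice for accuracy $\gamma$. Neither variable depends on the algorithm.

Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. We use the following textbook result.

**Lemma 1 (Doob's inequality, [5, Chapter 4]).** *If $M_1,\dots,M_r$ is a martingale and $p\ge2$, then $\|\max_i|M_i|\|_p\le2\|M_r\|_p$.*

**Lemma 2.** *For every $p\ge1$, we have $\|\varepsilon(x)\|_p=O(x^{-1/2})$ uniformly in $x>0$, and $\|\tau\|_p<\infty$.*

*Proof.* It suffices to treat even $p$ and integer $x$. Let $Z_1,Z_2,\dots$ be i.i.d. with mean zero and finite moments of all orders, and let $\bar Z_t$ be the average of the first $t$ of them. By symmetry, $\mathbb E[\bar Z_t\mid \bar Z_{t+1},\bar Z_{t+2},\dots]=\bar Z_{t+1}$, so $\bar Z_r,\bar Z_{r-1},\dots,\bar Z_x$ is a martingale. Applying Lemma 1 and letting $r\to\infty$ gives

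$$
\Big\|\sup_{t\ge x}|\bar Z_t|\Big\|_p\le2\|\bar Z_x\|_p=O(x^{-1/2}).
$$

For the last step, expand $\mathbb E(Z_1+\dots+Z_x)^p$. A term vanishes if some index occurs in it exactly once, and only $O(x^{p/2})$ terms remain, each at most $\mathbb E Z_1^p$.

Apply this bound to $Z_t=X_{kt}^2-\lambda_k$ with exponent $p$, and to $Z_t=X_{kt}$ with exponents $p$ and $2p$. By (2), the first claim follows. Markov's inequality then gives $\mathbb P(\tau>x)=\mathbb P(\varepsilon(x)>\gamma)=O(x^{-p/2})$ for every $p$, which proves the second. □

### 4.2. Bounds on the allocation

The next lemma is the core of the argument. Its proof takes place on a fixed sample path.

**Lemma 3.** *Almost surely, for every $n\ge K$ and every $k$,*

$$
|T_{kn}-n\lambda_k|\le Kd,\qquad\text{where}\quad
d=n\,\varepsilon(\gamma n)+\alpha\sqrt n+(\tau/\alpha)^2+2.
$$

*Proof.* The $K$ deviations $T_{kn}-n\lambda_k$ sum to zero. The claim therefore holds if all of them are at most $d$, or if all of them are at least $-d$. Otherwise there are options $j$ and $k$ with

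$$
T_{jn}>n\lambda_j+d,\qquad T_{kn}<n\lambda_k-d.
$$

Let $m+1$ be the last of the first $n$ trials in which $j$ is selected. Put $t=T_{jm}=T_{jn}-1$ and $s=T_{km}\le T_{kn}$, so that

$$
t>n\lambda_j+d-1,\qquad s<n\lambda_k-d. \tag{3}
$$

Since $t>d-1\ge\alpha\sqrt m+1$, property (1) applies. As $m\ge t>(\tau/\alpha)^2$, it gives

$$
s\ge\tau\qquad\text{and}\qquad \frac{v_k(s)}s\le\frac{v_j(t)}t. \tag{4}
$$

We now use (3) to compare both ratios with $1/n$.

*Option $j$.* If $\lambda_j=0$, then $v_j(t)=0<t/n$. Otherwise $t\ge\gamma n$, so $v_j(t)\le\lambda_j+\varepsilon(\gamma n)<t/n$.

*Option $k$.* By (3), $\lambda_k$ is positive, so $\lambda_k\ge2\gamma$. If $s\ge\gamma n$, then $v_k(s)\ge\lambda_k-\varepsilon(\gamma n)>s/n$. If $s<\gamma n$, then $s\ge\tau$ gives $v_k(s)\ge\lambda_k-\gamma\ge\gamma>s/n$.

In all cases $v_j(t)/t<1/n<v_k(s)/s$, which contradicts (4). □

By Lemma 2, $\|d\|_p=O(\sqrt n)$. Hence, for every $k$ and every $p\ge1$,

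$$
\|T_{kn}-n\lambda_k\|_p=O(\sqrt n). \tag{5}
$$

### 4.3. Bounding the loss: proof of Theorem 1

If $\lambda_k=0$, then $L_{kn}=0$. So fix $k$ with $\lambda_k>0$, and write

$$
T=T_{kn},\qquad N=n\lambda_k,\qquad \Delta=T-N,\qquad \hat\mu=\bar X_k(T).
$$

Since $N\ge2\gamma n$, either $T\ge\gamma n$ or $|\Delta|\ge\gamma n$. Therefore $|\hat\mu|\le\varepsilon(\gamma n)+\varepsilon(1)|\Delta|/(\gamma n)$. By the Cauchy–Schwarz inequality, Lemma 2 and (5),

$$
\|\hat\mu\|_4\le\|\varepsilon(\gamma n)\|_4+\frac{\|\varepsilon(1)\|_8\,\|\Delta\|_8}{\gamma n}=O(n^{-1/2}). \tag{6}
$$

Next, $T\hat\mu=\sum_{t=1}^nX_{kt}\,\mathbb I_{\{T\ge t\}}$. The event $\{T\ge t\}$ is determined by $X_{k1},\dots,X_{k,t-1}$ and the observations of the other options, and $X_{kt}$ is independent of these. The summands are thus orthogonal, and we obtain Wald's second identity:

$$
\mathbb E[T^2\hat\mu^2]=\lambda_k\sum_{t=1}^n\mathbb P(T\ge t)=\lambda_k\,\mathbb E T=\frac{N^2}n+\lambda_k\,\mathbb E\Delta .
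$$

Finally, $L_{kn}=\mathbb E\hat\mu^2$ and $|N^2-T^2|\le2n|\Delta|$. Using (5) and (6),

$$
N^2\Big|L_{kn}-\frac1n\Big|
=\Big|\mathbb E\big[(N^2-T^2)\hat\mu^2\big]+\lambda_k\,\mathbb E\Delta\Big|
\le2n\|\Delta\|_2\|\hat\mu\|_4^2+\|\Delta\|_1=O(\sqrt n).
$$

Division by $N^2=\lambda_k^2n^2$ gives $L_{kn}=L_n^*+O(n^{-3/2})$. This holds for each option of positive variance, and at least one such option exists, so the theorem follows. □

## 5. Illustration

A two-option example shows that the rate in Theorem 1 cannot be improved, even for bounded observations. Let option 1 be uniform on $[-\sqrt3,\sqrt3]$, let option 2 be constant, and break ties in favour of option 1.

At any greedy trial, option 1 has already been observed at least twice. Its sample variance is then almost surely positive, so it is selected. The counts are therefore almost surely deterministic, and

$$
L_n=\frac1{n-T_{2n}}\ge L_n^*+\frac{T_{2n}}{n^2}.
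$$

By (5), $T_{1n}=n-O(\sqrt n)$. For large $n$, property (1) thus applies to the last selection of option 1 and gives $T_{2n}\ge\alpha\sqrt{T_{1n}-1}$. Consequently,

$$
\liminf_{n\to\infty}\,n^{3/2}(L_n-L_n^*)\ge\alpha .
$$

This lower bound is specific to GAFS-MAX. It does not address the conjecture in [1] that no algorithm has a better rate.

## 6. Related Work

The problem, the algorithm and the $\tilde O(n^{-3/2})$ theorem are due to Antos, Grover and Szepesvári [1]. Two ingredients of our proof also come from that paper: the use of the fact that the deviations sum to zero, and the passage from counts to loss through Wald's identity.

Their argument first shows by induction that every count is eventually at least $\sqrt n$. It converts this into a rate for $\hat\lambda_{kn}$, and then into a linear lower bound on the counts by means of an auxiliary comparison process. Both conversions are repeated to reach the final rate, and a tail bound is integrated to control $\mathbb E T_{kn}$. Here Lemmas 2 and 3 replace this whole chain. We are not aware of a later proof for GAFS-MAX itself. The analysis of a related forcing algorithm by Erraqabi et al. [6] keeps the two-stage structure.

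The closest argument to ours is that of Carpentier et al. [4], from whom we take the idea of inspecting the last selection of an over-sampled option. They obtain a simpler analysis than [1] by changing the algorithm: the sample variances are replaced by upper confidence bounds, tuned to a known horizon. With high probability no variance is then underestimated, so the circular dependence does not arise. Shekhar et al. [10] and Aznag et al. [2] develop this optimistic approach further, and lower bounds for multi-group mean estimation are studied in [3].

The optimistic analyses do not cover GAFS-MAX, which does underestimate variances. Lemma 3 shows that optimism is not needed for a short proof. The mere fact that the inspected trial is greedy gives $s\ge\tau$, and this crude bound is enough for a comparison with the level $1/n$. Working with moments also spares us the confidence parameter, the exceptional event and the logarithmic factors of both [1] and [4]. On the other hand, the bounds of [4] and the allocation bounds of [1] have explicit constants, which we have not tracked.

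The remaining tools are familiar. The backward martingale in Lemma 2 is classical [5]. Qin, Klabjan and Russo [9] analyze a best-arm identification rule pathwise, in terms of maximal estimation errors with light tails. Our $\varepsilon$ and $\tau$ play the same role. Last-time arguments also appear in response-adaptive design, in the work of Hu, Zhang and He [8] and, with forced exploration, of Yagouti, Degenne and Kaufmann [11]. There they yield almost sure rates and central limit theorems for other allocation rules.

## 7. Conclusions and Future Work

The excess loss of GAFS-MAX is $O(n^{-3/2})$. The proof consists of a maximal inequality for sample averages, the inspection of one greedy trial, and a second-moment identity. The pathwise bound of Lemma 3 also recovers, up to constants, the high-probability allocation bound of [1], as shown in Appendix A.

We leave two questions. The proof uses only finitely many moments, and we have not tried to find how few suffice. Also, the example of Section 5 relies on an option with zero variance, so it does not exclude a faster rate when all variances are positive.

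## A. A high-probability bound on the allocation

This appendix is not needed for Theorem 1. It gives a bound with the same dependence on $n$ and $\delta$ as Theorem 2 of [1].

**Proposition 1.** *Suppose that the observations are bounded. There is a constant $C$ such that, for every $0<\delta\le1$, with probability at least $1-\delta$,*

$$
|T_{kn}-n\lambda_k|\le C\Big(\sqrt{n\log(3n/\delta)}+\log^2(3/\delta)\Big)
\qquad\text{for all } k \text{ and all } n\ge K.
$$

*Proof.* By Hoeffding's inequality [7], an average of $t$ i.i.d. variables lying in an interval of length $R$ differs from its mean by more than $R\sqrt{\log(2/\eta)/(2t)}$ with probability at most $\eta$. Apply this to the averages of the $X_{ki}$ and of the $X_{ki}^2$, with $\eta=\delta/(2Kt(t+1))$, and take a union bound over $k$ and $t$. By (2) and boundedness, with probability at least $1-\delta$,

$$
\max\big\{|\bar X_k(t)|,\ |v_k(t)-\lambda_k|\big\}\le c\sqrt{\frac{\log(3t/\delta)}t}
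\qquad\text{for all }k\text{ and }t,
$$

where $c$ depends on neither $t$ nor $\delta$. The right-hand side decreases in $t\ge1$, so it also bounds $\varepsilon(t)$.

Taking $t=\lceil\gamma n\rceil\le n$ gives $n\varepsilon(\gamma n)\le c\sqrt{n\log(3n/\delta)/\gamma}$. Since $\log(3t/\delta)\le\sqrt t+\log(3/\delta)$, we also have $\tau=O(\log(3/\delta))$. Substituting these two bounds into Lemma 3 proves the claim. □

## References

[1] A. Antos, V. Grover, and Cs. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411:2712–2728, 2010.

[2] A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. arXiv:2505.14882, 2025.

[3] A. Aznag, R. Cummings, and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.

[4] A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, P. Auer, and A. Antos. Upper-confidence-bound algorithms for active learning in multi-armed bandits. arXiv:1507.04523, 2015.

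[5] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

[6] A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill, and Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. In *Proc. of the 20th International Conference on Artificial Intelligence and Statistics*, 2017. arXiv:2605.00488.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] F. Hu, L.-X. Zhang, and X. He. Efficient randomized-adaptive designs. *Annals of Statistics*, 37:2543–2560, 2009.

[9] C. Qin, D. Klabjan, and D. Russo. Improving the expected improvement algorithm. In *Advances in Neural Information Processing Systems 30*, 2017.

[10] S. Shekhar, T. Javidi, and M. Ghavamzadeh. Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406, 2019.

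[11] R. Yagouti, R. Degenne, and E. Kaufmann. On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777, 2026.
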